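\documentclass[12pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dZ}{\mathbb{Z}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\rI}{\mathrm{I}}
\newcommand{\veps}{\varepsilon}
\newcommand{\wh}{\widehat}

\begin{document}

\title[On the memory of recursive estimators in single-index regression]
{On the memory needed by recursive estimators to escape the curse of dimensionality in single-index regression}
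\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the minimax risk for estimating a single-index regression function at a point, when $n$ observations are read once and only $M$ bits are carried from one observation to the next. For a link of smoothness $\beta$ in any fixed dimension $p\geq2$, the risk is, up to logarithmic factors,
$$
n^{-\frac{\beta}{2\beta+1}}+\min\Bigl\{(nM)^{-\frac{\beta}{2\beta+p}},\ (nM^{p-1})^{-\frac{\beta}{p(2\beta+1)}}\Bigr\}.
$$
With a bounded number of registers, the minimax rate is therefore that of an unstructured regression in dimension $p$. If $p\geq2\beta+2$, the one-dimensional rate requires essentially as much memory as the whole sample. We also treat independent Gaussian noise and the integrated risk for $M\leq n^{2\beta/p}$. The lower bounds come from a general inequality for procedures with finite memory, proved by stopping a martingale at a last exit time.
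\end{abstract}

\maketitle

\section{INTRODUCTION}

This paper determines how much memory a recursive estimator needs in order to benefit from the structure of the single-index model
\begin{equation}
\label{MODEL}
Y_n=f(\theta'X_n)+\veps_n .
\end{equation}
The pairs $(X_n,Y_n)$ are independent and identically distributed, $X_n$ belongs to $\dR^p$ for a fixed $p\geq2$, and $\veps_n$ is centered given $X_n$. The unit vector $\theta$ and the link function $f$ are unknown.

One adopts this model to avoid the curse of dimensionality, and one estimates recursively to avoid storing the data. Bercu, Nguyen and Saracco \cite{BNS} obtained both benefits at once. They plugged a recursive version of the sliced inverse regression (SIR) of Li \cite{LI} into a recursive Nadaraya-Watson estimator. At a given point, their procedure updates a bounded number of registers. For a Lipschitz link and Gaussian covariates, it converges almost surely at the one-dimensional rate $n^{-1/3}\log n$.

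Their result concerns a fixed link for which SIR identifies $\theta$. When the whole sample is available, no such condition is needed. Answering a question of Stone \cite{ST82}, Ga\"iffas and Lecu\'e \cite{GL} showed that the rate $n^{-\beta/(2\beta+1)}$ holds for the integrated risk uniformly over links of smoothness $\beta$. Lepski and Serdyukova \cite{LS} obtained pointwise results of the same kind, up to a logarithm. Can a recursive estimator do as well?

We show that it cannot unless its memory grows like a power of $n$, and we find the whole trade-off. With $M$ bits of memory, the pointwise minimax risk is, up to logarithmic factors,
\begin{equation}
\label{RATE}
r(n,M)=n^{-\frac{\beta}{2\beta+1}}+\min\Bigl\{(nM)^{-\frac{\beta}{2\beta+p}},\ (nM^{p-1})^{-\frac{\beta}{p(2\beta+1)}}\Bigr\}.
\end{equation}
When $M$ is a power of $\log n$, this is the rate $n^{-\beta/(2\beta+p)}$ of Stone \cite{ST80} for an arbitrary smooth function of $p$ variables. For Lipschitz links and $p\geq4$, the rate $n^{-1/3}$ is out of reach as long as $M\leq n^{1-c}$ for some $c>0$.

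Earlier results on recursive smoothing suggest a much smaller cost. Hall and Patil \cite{HP} showed that on-line kernel density estimators lose only a constant factor. Quan and Lin \cite{QL} showed that a function of one variable can be estimated optimally in one pass with essentially the memory needed to write down the estimate. In our pointwise problem, the estimate fits in $\cO(\log n)$ bits, and all the memory goes into the search for the index.

The closest lower bounds come from learning theory. Bounds on the product of memory and sample size were derived from communication arguments by Shamir \cite{SH}, Steinhardt and Duchi \cite{SD}, and Dagan and Shamir \cite{DS}, for high-dimensional observations. Here a single observation fits in memory, and the obstacle is that observations must be forgotten. This situation is covered by the method of Raz \cite{RAZ}, developed in \cite{GRT} and applied to noisy labels in \cite{GKLR}; see also the recent papers \cite{LPN}, \cite{NOISY}. For $N$ hypotheses, that method typically shows that $N^c$ observations are needed for some $c>0$. A minimax rate requires the exact powers of $N$, of $M$ and of the signal strength. To our knowledge, the dependence on $M$ in \eqref{RATE} is new for every $\beta$ and $p$.

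Several ideas are borrowed. We stop the procedure when its state becomes too informative, as in \cite{RAZ}, and we use a hybrid argument, as in \cite{GKR}. We count large martingale increments by Maurey's sampling method, as in the work on restricted isometries \cite{RV}, \cite{HR}. Our estimator uses a tiling of the frequency space of the kind that underlies ridgelets \cite{CA}. The new step is the last exit identity \eqref{EXIT}, which reduces the lower bound to the deviations of a vector martingale under a single reference law.

Section 2 defines recursive procedures with finite memory and states the general inequality. Section 3 contains the minimax theorems and the estimator, and Section 4 gives numerical values of the exponents. The proofs are in Appendices A, B and C.

\section{ON RECURSIVE PROCEDURES WITH FINITE MEMORY}

A \emph{recursive procedure with $M$ bits} consists of a set $\cS$ of at most $2^M$ states, a fixed initial state $S_0$, and updates
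\begin{equation}
\label{UPDATE}
S_k=\Phi_k(S_{k-1},Z_k,U_k),\hspace{1cm}1\leq k\leq n.
\end{equation}
Here $Z_k$ is the $k$th observation, and the $U_k$ are independent uniform random variables, independent of the data. The estimator is $\Psi(S_n)$. The measurable maps $\Phi_k$ and $\Psi$ are arbitrary and may depend on $n$. No limit is placed on computation. The estimator of \cite{BNS} at a given point, with each register stored on $\cO(\log n)$ digits, is of this form with $M=\cO(\log n)$.

Let $P_0,P_1,\ldots,P_N$ be possible laws for one observation, such that for $1\leq j\leq N$,
$$
dP_j=(1+u_j)\,dP_0\hspace{1cm}\text{and}\hspace{1cm}|u_j|\leq\delta\,\rI_{E_j}
$$
for some $\delta>0$ and some measurable sets $E_j$. We write $\dP_j$ for the law of the process when the $Z_k$ are independent with law $P_j$. The Euclidean norm is $\|\cdot\|$, and $\|a\|_1=\sum_j|a_j|$.

We need two conditions. The first is a Bessel inequality with constant $\rho>0$: for all $a\in\dR^N$,
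$$
\int\Bigl(\sum_{j=1}^Na_ju_j\Bigr)^2dP_0\leq\rho^2\|a\|^2.\leqno(\text{B})
$$
The second says that an observation is rarely relevant to many hypotheses at once: for all probability vectors $\nu\in\dR^N$ and all $\Lambda\geq\Lambda_*$,
$$
\delta^2\Lambda\,P_0\Bigl(\sum_{j=1}^N\nu_j\rI_{E_j}>\Lambda\Bigr)\leq\Gamma\|\nu\|^2.\leqno(\text{S})
$$

\begin{lem}
\label{LEMKEY}
There is an absolute constant $\ell_0$ with the following property. Let $\ell\geq\ell_0$, let $n,N,M$ be positive integers not exceeding $e^\ell$, and let $\delta\leq\ell^{-5}$. Assume that $(\mathrm{B})$ holds, and that $(\mathrm{S})$ holds with $\Lambda_*=1/(M\delta^2\ell^6)$. Then, for every recursive procedure with $M$ bits and all $A_1,\ldots,A_N\subset\cS$,
\begin{equation}
\label{KEY}
\sum_{j=1}^N\Bigl(\dP_j(S_n\in A_j)-2\,\dP_0(S_n\in A_j)\Bigr)\leq1+\ell^7n\,(M\rho^2+\Gamma).
\end{equation}
\end{lem}

\begin{proof}
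See Appendix A.
\end{proof}

The two main terms in \eqref{KEY} correspond to two uses of memory. A procedure may run about $M$ tests in parallel, each on $\rho^{-2}$ observations, and so examine $nM\rho^2$ hypotheses. It may also store selected observations and test many hypotheses on them, which is what $\Gamma$ measures. If $M\delta^2\ell^6\leq1$, then (S) holds with $\Gamma=0$.

\section{MAIN RESULTS}

Fix $\beta>0$ and let $m=\lceil\beta\rceil-1$. The class $\cH_\beta$ consists of the functions $f$ on $\dR$ such that $|f^{(i)}|\leq1$ for $0\leq i\leq m$ and $|f^{(m)}(s)-f^{(m)}(t)|\leq|s-t|^{\beta-m}$ for all $s,t$. We estimate $F(x)=f(\theta'x)$ at a given point. After a translation this point is the origin, so that the target is $f(0)$. Our hypotheses are the following.

\medskip
\noindent$(\text{H}_1)$\quad The noise satisfies $\dE[\veps_n|X_n]=0$ and $\dE[\exp(\veps_n^2/8)]\leq2$.

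\smallskip
\noindent$(\text{H}_2)$\quad The vector $X_n$ has a known density $g$. For some $0<c_0\leq1$, we have $g(x)\geq c_0$ when $\|x\|\leq c_0$, and $g(x)\leq c_0^{-1}\exp(-c_0\|x\|^2)$ for all $x$.

\medskip
\noindent
Every nondegenerate Gaussian distribution satisfies $(\text{H}_2)$. For a given $g$, set
$$
\cR(n,M)=\inf\,\sup\ \dE\bigl[(\Psi(S_n)-f(0))^2\bigr]^{1/2}.
$$
The infimum is over all recursive procedures with $M$ bits. The supremum is over all $f\in\cH_\beta$, all unit vectors $\theta$ and all noises satisfying $(\text{H}_1)$.

We write $a\preceq b$ if $a\leq(\log n)^Cb$ for all $n\geq C$, where $C$ depends only on $p$, $\beta$ and $c_0$. We write $a\approx b$ if $a\preceq b$ and $b\preceq a$.

\begin{thm}
\label{THMPOINT}
Assume that $(\mathrm{H}_1)$ and $(\mathrm{H}_2)$ hold. There is a constant $C_0$ such that, uniformly over $M\geq C_0\log n$,
$$
\cR(n,M)\approx r(n,M),
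$$
where $r(n,M)$ is given by \eqref{RATE}. The lower bound already holds for binary responses $Y_n\in\{-1,1\}$.
\end{thm}

\begin{proof}
See Appendix B.
\end{proof}

\noindent
Comparing the terms of \eqref{RATE} gives the two ends of the trade-off.

\begin{cor}
If $C_0\log n\leq M\preceq1$, then $\cR(n,M)\approx n^{-\beta/(2\beta+p)}$. If $M=\lfloor n^\mu\rfloor$ with $\mu>0$, then $\cR(n,M)\approx n^{-\beta/(2\beta+1)}$ if and only if
$$
\mu\geq\min\Bigl\{1,\frac{p-1}{2\beta+1}\Bigr\}.
$$
\end{cor}

\begin{rem}
There is no conflict with the pointwise asymptotics of \cite{BNS}, since our least favorable links depend on $n$. Theorem \ref{THMPOINT} shows that some restriction on the link, such as the identification of $\theta$ by SIR, is indispensable for every estimator with little memory, although it is superfluous off-line.
\end{rem}

We now describe an estimator that attains the rate. It has two bandwidths $h\leq b$. Put $\ell=\log n$. Let $\chi:\dR^p\to[0,1]$ be smooth and radial, with $\chi(\omega)=1$ for $\|\omega\|\leq1$ and $\chi(\omega)=0$ for $\|\omega\|\geq2$.

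We cover the ball $\{\|\omega\|\leq2/h\}$ by disjoint cells. The first cell is $\{\|\omega\|\leq1/b\}$. For each $i\geq1$ with $2^{i-1}/b<2/h$, we cut the shell $\{2^{i-1}/b<\|\omega\|\leq2^i/b\}$ along the cones over the Voronoi regions of a maximal $2^{-i}$-separated subset of the unit sphere. Each cell $G$ has its own kernel
$$
K_G(x)=\frac{w(x)}{(2\pi)^p}\int_G\chi(h\omega)\cos(\omega'x)\,d\omega,
\hspace{1cm}w(x)=\exp\Bigl(-\frac{\|x\|^2}{2b^2\ell^2}\Bigr),
$$
and its own running sum
$$
T_G=\frac1n\sum_{k=1}^n\frac{Y_kK_G(X_k)}{g(X_k)}\,\rI_{\{\|X_k\|\leq b\ell^2,\ |Y_k|\leq\ell\}}.
$$
The estimator is the projection on $[-1,1]$ of
\begin{equation}
\label{EST}
\wh f_n=\sum_GT_G\,\rI_{\{|T_G|>2\eta\}},\hspace{1cm}\eta=\frac{\ell^3}{\sqrt{nhb^{p-1}}}.
\end{equation}
It can be computed by keeping one register per cell, or by keeping the observations that fall near the origin. Up to logarithms, these two implementations cost $(b/h)^{p-1}$ and $nb^p$ bits. They give the two terms of the minimum in \eqref{RATE}.

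\medskip
The noise of a binary response depends on $X_n$, whereas in \cite{BNS} the noise is independent of the covariates. Our second theorem shows that the curse of dimensionality also returns in that setting, and that it affects prediction too.

\medskip
\noindent$(\text{H}_3)$\quad $X_n$ and $\veps_n$ are independent, with laws $\cN(0,\rI_p)$ and $\cN(0,1)$.

\medskip
\noindent
Under $(\text{H}_3)$, let $\cR_{\mathrm{pt}}(n,M)$ be the pointwise minimax risk over $f\in\cH_\beta$ and $\theta$. Let $\cR_{\mathrm{int}}(n,M)$ be the minimax value of $\dE[\int(\wh F-F)^2g]^{1/2}$, where the output $\wh F=\Psi(S_n)$ is an arbitrary function on $\dR^p$.

\begin{thm}
\label{THMGAUSS}
Assume that $(\mathrm{H}_3)$ holds. Uniformly over $C_0\log n\leq M\leq n^{2\beta/p}$,
\begin{align*}
\cR_{\mathrm{pt}}(n,M)&\approx n^{-\frac{\beta}{2\beta+1}}+(nM)^{-\frac{\beta}{2\beta+p}},\\
\cR_{\mathrm{int}}(n,M)&\approx n^{-\frac{\beta}{2\beta+1}}+(nM)^{-\frac{\beta}{2\beta+p}}+M^{-\beta}.
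\end{align*}
For $M>n^{2\beta/p}$, the upper bounds remain true, and the lower bounds hold with $M^{-1/2}$ in place of $(nM)^{-\beta/(2\beta+p)}$.
\end{thm}

\begin{proof}
See Appendix C.
\end{proof}

\begin{rem}
A rate-optimal predictor can be written down with about $n^{1/(2\beta+1)}$ bits. By Theorem \ref{THMGAUSS}, finding one takes at least $n^{\min(p-1,2\beta)/(2\beta+1)}$ bits, up to logarithms. This is polynomially more as soon as $p\geq3$ and $\beta>1/2$.
\end{rem}

\begin{rem}
If $p\leq2\beta+1$, the one-dimensional rate is reached at $M=n^{2\beta/p}$, so that Theorem \ref{THMGAUSS} settles every $M$. If $p>2\beta+1$ and $M>n^{2\beta/p}$, its bounds need not match, and the exact exponents under $(\mathrm{H}_3)$ remain open. We have not tried to optimize the logarithmic factors in either theorem.
\end{rem}

\section{NUMERICAL VALUES OF THE EXPONENTS}

For Lipschitz links and $M\approx n^\mu$, Theorem \ref{THMPOINT} gives $\cR(n,M)\approx n^{-e}$, where
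$$
e=\min\Bigl\{\frac13,\ \max\Bigl(\frac{1+\mu}{p+2},\ \frac{1+(p-1)\mu}{3p}\Bigr)\Bigr\}.
$$
The table lists some values of $e$.
$$
\begin{array}{c|ccccc}
 &\mu=0&\mu=1/4&\mu=1/2&\mu=3/4&\mu=1\\ \hline
p=2&1/4&5/16&1/3&1/3&1/3\\
p=3&1/5&1/4&3/10&1/3&1/3\\
p=4&1/6&5/24&1/4&7/24&1/3\\
p=10&1/12&13/120&11/60&31/120&1/3
\end{array}
$$
For $p\leq4$, running sums are always optimal. For $p=10$, the dimension used in the simulations of \cite{BNS}, they are optimal up to $\mu=3/13$. Beyond this value, the optimal rate is obtained by storing the observations nearest to the point of estimation.

\section*{Appendix A}
\begin{center}{\small PROOF OF LEMMA \ref{LEMKEY}}\end{center}
\renewcommand{\thesection}{\Alph{section}}
\setcounter{section}{1}\setcounter{equation}{0}\setcounter{lem}{0}

In this appendix, $C$ denotes absolute constants and $\ell_0$ is taken large enough. We include $U_k$ in $Z_k$, which changes none of the assumptions, and we put $\cF_k=\sigma(Z_1,\ldots,Z_k)$.

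\subsection*{The last exit identity}
Fix $1\leq j\leq N$. We construct sets $G_1,\ldots,G_n\subset\cS$, and we denote by $\tau$ the first time $k$ at which $S_k\in G_k$, with $\tau=\infty$ if there is none. The event $\{\tau\geq k\}$ only involves $G_1,\ldots,G_{k-1}$, so we may define inductively
$$
G_k=\bigl\{s\in\cS:\ \dP_j(S_k=s,\tau\geq k)>2\,\dP_0(S_k=s,\tau\geq k)\bigr\}.
$$
Put $\kappa_j=\dP_j(\tau\leq n)$ and $\kappa_j^0=\dP_0(\tau\leq n)$. The definition of the sets $G_k$ gives
\begin{equation}
\label{STOP}
\kappa_j^0\leq\kappa_j/2\hspace{1cm}\text{and}\hspace{1cm}
\dP_j(S_n\in A_j)\leq\kappa_j+2\,\dP_0(S_n\in A_j).
\end{equation}
It is therefore enough to bound $\sum_j\kappa_j$. With the convention $0/0=0$, set
$$
q_{kj}(s)=\frac{\dP_j(S_{k-1}=s,\tau\geq k)}{\dP_0(S_{k-1}=s)},
\hspace{1cm}\xi_{kj}=q_{kj}(S_{k-1})\,u_j(Z_k).
$$
We have $0\leq q_{kj}\leq2$. This is clear for $k=1$. For $k\geq2$, the numerator vanishes if $s\in G_{k-1}$, and is at most twice the denominator otherwise. Under $\dP_0$, the vectors $\xi_k=(\xi_{k1},\ldots,\xi_{kN})'$ are martingale differences, and (B) gives, for all $a\in\dR^N$,
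\begin{equation}
\label{BRACKET}
\dE_0[(a'\xi_k)^2|\cF_{k-1}]\leq4\rho^2\|a\|^2.
\end{equation}

Let $\sigma_j$ be the \emph{last} time $k\leq n$ at which $S_k\in G_k$, with $\sigma_j=0$ if there is none. We claim that
\begin{equation}
\label{EXIT}
\kappa_j-\kappa_j^0=\dE_0\Bigl[\,\sum_{k=1}^{\sigma_j}\xi_{kj}\Bigr].
\end{equation}
Let $\dP^{(k)}$ be the law under which the first $k$ observations follow $P_j$ and the others follow $P_0$. Its density with respect to $\dP^{(k-1)}$ is $1+u_j(Z_k)$. The event $\{\tau\leq n\}$ is the disjoint union of $\{\tau<k\}$, which belongs to $\cF_{k-1}$, and of $\{\tau\geq k,\sigma_j\geq k\}$. Hence
$$
\dP^{(k)}(\tau\leq n)-\dP^{(k-1)}(\tau\leq n)
=\dE^{(k-1)}\bigl[\rI_{\{\tau\geq k\}}\,u_j(Z_k)\,\rI_{\{\sigma_j\geq k\}}\bigr].
$$
The variable $u_j(Z_k)\rI_{\{\sigma_j\geq k\}}$ is a function of $S_{k-1},Z_k,\ldots,Z_n$. Its conditional mean given $\cF_{k-1}$ is thus the same function of $S_{k-1}$ under $\dP^{(k-1)}$ and under $\dP_0$. By the definition of $q_{kj}$, the right-hand side equals $\dE_0[\xi_{kj}\rI_{\{\sigma_j\geq k\}}]$. Summing over $k$ proves \eqref{EXIT}.

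\subsection*{Reduction to a fixed interval}
Call dyadic the intervals $\{i2^r+1,\ldots,(i+1)2^r\}$ contained in $\{1,\ldots,n\}$. There are at most $2n$ of them, and their total length is at most $2\ell n$. Each $\{1,\ldots,t\}$ is the disjoint union of a family $\cD(t)$ of at most $2\ell$ dyadic intervals, and we put $\cD(0)=\emptyset$. For a dyadic interval $B$ with last element $t_B$, define the random vectors $W_B$ and $a_B$ by
$$
W_B=\dE_0\Bigl[\,\sum_{k\in B}\xi_k\Bigm|S_{t_B}\Bigr],
\hspace{1cm}
a_{Bj}=\mathrm{sign}(W_{Bj})\Bigl(|W_{Bj}|-\frac1{4\ell}\Bigr)_+.
$$
The event $\{B\in\cD(\sigma_j)\}$ is a union of events $\{\sigma_j=t\}$ with $t\geq t_B$, so it depends only on $S_{t_B},\ldots,S_n$. By \eqref{UPDATE}, it is independent of $\cF_{t_B}$ given $S_{t_B}$. This is where we use the fact that the procedure forgets. From \eqref{EXIT} and the Cauchy-Schwarz inequality,
\begin{align*}
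\kappa_j-\kappa_j^0=\dE_0\Bigl[\sum_{B\in\cD(\sigma_j)}W_{Bj}\Bigr]
&\leq\dE_0\Bigl[\rI_{\{\sigma_j\geq1\}}\Bigl(\frac12+\Bigl(2\ell\sum_Ba_{Bj}^2\Bigr)^{1/2}\Bigr)\Bigr]\\
&\leq\frac{\kappa_j^0}2+\Bigl(2\ell\kappa_j^0\sum_B\dE_0[a_{Bj}^2]\Bigr)^{1/2}.
\end{align*}
Since $\kappa_j^0\leq\kappa_j/2$, this gives $\kappa_j\leq16\ell\sum_B\dE_0[a_{Bj}^2]$, and so
\begin{equation}
\label{SUMKAPPA}
\sum_{j=1}^N\kappa_j\leq16\ell\sum_B\dE_0\|a_B\|^2.
\end{equation}
Being a function of $S_{t_B}$, the vector $a_B$ takes at most $2^M$ values. We shall apply the next lemma to the set of these values.

\begin{lem}
\label{LEMBLOCK}
Let $B$ be a dyadic interval and let $\cA\subset\dR^N$ be a fixed set of at most $2^M$ vectors. With $\dP_0$-probability at least $1-3e^{-10\ell}$, all $a\in\cA$ satisfy
$$
\sum_{k\in B}a'\xi_k\leq D_B\|a\|+\frac{\|a\|_1}{4\ell},
\hspace{1cm}D_B=C\ell^2\sqrt{|B|(M\rho^2+\Gamma)}.
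$$
\end{lem}

Let us first finish the proof of Lemma \ref{LEMKEY}. We have $a_B'W_B=\|a_B\|^2+\|a_B\|_1/(4\ell)$, and $|\sum_{k\in B}a_B'\xi_k|\leq Nn^2\leq e^{3\ell}$. Therefore
$$
\dE_0\Bigl[\|a_B\|^2+\frac{\|a_B\|_1}{4\ell}\Bigr]=\dE_0\Bigl[\sum_{k\in B}a_B'\xi_k\Bigr]
\leq\dE_0\Bigl[D_B\|a_B\|+\frac{\|a_B\|_1}{4\ell}\Bigr]+3e^{-7\ell}.
$$
The terms in $\|a_B\|_1$ cancel, and we obtain $\dE_0\|a_B\|^2\leq D_B^2+6e^{-7\ell}$. By \eqref{SUMKAPPA}, $\sum_j\kappa_j\leq1+C\ell^6n(M\rho^2+\Gamma)$. Together with \eqref{STOP}, this proves \eqref{KEY}.

\subsection*{Proof of Lemma \ref{LEMBLOCK}}
By homogeneity, we may assume that $\|a\|_1=1$. Put
$$
c_k=a'\xi_k,\hspace{1cm}V_k=\sum_{j=1}^N|a_j|\rI_{E_j}(Z_k),\hspace{1cm}s^2=4|B|\rho^2\|a\|^2.
$$
Then $|c_k|\leq2\delta V_k$, and $\sum_{k\in B}\dE_0[c_k^2|\cF_{k-1}]\leq s^2$ by \eqref{BRACKET}. We use twice the following fact. For events $H_k\in\cF_k$ and $x>0$, with probability at least $1-e^{-x}$,
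\begin{equation}
\label{COUNT}
\sum_{k\in B}\rI_{H_k}\leq2\sum_{k\in B}\dP_0(H_k|\cF_{k-1})+x.
\end{equation}
It follows from Markov's inequality, since $\dE_0[\exp(\rI_{H_k})|\cF_{k-1}]\leq\exp(2\dP_0(H_k|\cF_{k-1}))$.

\medskip
\noindent\emph{Step 1. The small increments.}
Let $x=M+10\ell$, $y=s/\sqrt x$ and $I=\{k\in B:|c_k|>y\}$. Freedman's inequality \cite{FR} states that a martingale started at zero, with increments at most $2y$ and predictable variation at most $s^2$, exceeds $s\sqrt{2x}+4xy/3$ with probability at most $e^{-x}$. We apply it to the conditionally centered versions of $c_k\rI_{\{|c_k|\leq y\}}$. As $c_k$ is conditionally centered, the centering terms add up to at most $s^2/y=s\sqrt x$. Moreover, $\sum_{k\in B}\dP_0(|c_k|>y|\cF_{k-1})\leq x$, so that \eqref{COUNT} bounds $|I|$. By a union bound, with probability at least $1-2e^{-10\ell}$, all $a\in\cA$ satisfy
\begin{equation}
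\label{SMALL}
\sum_{k\in B}c_k\leq4s\sqrt x+\sum_{k\in I}|c_k|
\hspace{1cm}\text{and}\hspace{1cm}|I|\leq3x\leq CM\ell.
\end{equation}

\medskip
\noindent\emph{Step 2. Counting the large increments.}
Let $\Delta=\{1,1/2,1/4,\ldots\}$. We claim that, with probability at least $1-e^{-10\ell}$, the following bounds hold for all $a$ with $\|a\|_1=1$, all $\Lambda\in\Delta$ and all $t>0$:
\begin{align}
\#\{k\in B:|c_k|>t,\ V_k\leq\Lambda\}&\leq C\,(s^2+\ell^2\delta^2\Lambda)/t^2,\label{WEAK}\\
\#\{k\in B:V_k>\Lambda/2\}&\leq C\bigl(|B|\,\dP_0(V_1>\Lambda/8)+\ell^2/\Lambda\bigr).\label{RICH}
\end{align}
For a list $J$ of $d$ pairs $(j_i,e_i)\in\{1,\ldots,N\}\times\{-1,1\}$, put
$$
\bar c_k=\frac1d\sum_{i=1}^de_i\xi_{kj_i},\hspace{1cm}
\bar V_k=\frac1d\sum_{i=1}^d\rI_{E_{j_i}}(Z_k).
$$
For $\lambda,\Lambda\in\Delta\cap[1/d,1]$, consider the two sequences of events
$$
H_k=\{|\bar c_k|>\delta\lambda/2,\ \bar V_k\leq4\Lambda\},\hspace{1cm}H_k^*=\{\bar V_k>\Lambda/4\}.
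$$
For each $d$ there are at most $2d^2(2N)^d$ such sequences, and none of them depends on $a$. With probability at least $1-e^{-10\ell}$, inequality \eqref{COUNT} therefore holds with $x=15d\ell$ for all of them and all $d\geq1$. We work on this event.

Given $a$, draw $j_1,\ldots,j_d$ independently with probabilities $|a_j|$, and let $e_i=\mathrm{sign}(a_{j_i})$. Denote by $Q$ the law of this random list. For any fixed value of $(S_{k-1},Z_k)$, the means of $\bar c_k$ and $\bar V_k$ under $Q$ are $c_k$ and $V_k$.

To prove \eqref{WEAK}, take $\lambda\leq\Lambda$ in $\Delta$ and $d=\lceil C\ell\Lambda/\lambda^2\rceil$ with $C$ large. We use three bounds.
\begin{itemize}
\item If $V_k\leq8\Lambda$, the terms of $\bar c_k$ are bounded by $2\delta$ and have second moment at most $32\delta^2\Lambda$. Bernstein's inequality gives $Q(|\bar c_k-c_k|>\delta\lambda/4)\leq e^{-\ell}$.
\item If $V_k>8\Lambda$, Chernoff's inequality gives $Q(\bar V_k\leq4\Lambda)\leq e^{-\ell}$.
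\item If $V_k\leq\Lambda$, Markov's inequality gives $Q(\bar V_k>4\Lambda)\leq1/4$.
\end{itemize}
It follows that, for every value of $(S_{k-1},Z_k)$,
$$
\tfrac12\,\rI_{\{|c_k|>\delta\lambda,\ V_k\leq\Lambda\}}\leq Q(H_k)\leq\rI_{\{|c_k|>\delta\lambda/4\}}+e^{-\ell}.
$$
Averaging \eqref{COUNT} with respect to $Q$, we find that
$$
\#\{k\in B:|c_k|>\delta\lambda,\ V_k\leq\Lambda\}
\leq4\sum_{k\in B}\dP_0\bigl(|c_k|>\delta\lambda/4\bigm|\cF_{k-1}\bigr)+4+30d\ell.
$$
Chebyshev's inequality gives \eqref{WEAK} for $t=\delta\lambda$. By monotonicity, \eqref{WEAK} extends to all $t<2\delta\Lambda$. For $t\geq2\delta\Lambda$ its left-hand side is zero.

To prove \eqref{RICH}, take $d=\lceil C\ell/\Lambda\rceil$. Chernoff's inequalities give
$$
\tfrac12\,\rI_{\{V_k>\Lambda/2\}}\leq Q(H_k^*)\leq\rI_{\{V_k>\Lambda/8\}}+e^{-\ell},
$$
and we average \eqref{COUNT} in the same way.

\medskip
\noindent\emph{Step 3. Summing the large increments.}
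By \eqref{WEAK}, the $i$th largest of the $|c_k|$ with $V_k\leq\Lambda$ is at most $C(s+\ell\delta\sqrt\Lambda)/\sqrt i$. Hence, for every $I'\subset\{k\in B:V_k\leq\Lambda\}$,
\begin{equation}
\label{TOP}
\sum_{k\in I'}|c_k|\leq C\sqrt{|I'|}\,\bigl(s+\ell\delta\sqrt\Lambda\bigr).
\end{equation}
Let $\Lambda_0$ be the smallest element of $\Delta$ that is at least $\min(1,4\Lambda_*)$. Then $e^{-\ell}\leq\Lambda_0\leq8\Lambda_*$. By \eqref{SMALL} and \eqref{TOP}, the indices $k\in I$ with $V_k\leq\Lambda_0$ contribute at most
$$
C\sqrt{M\ell}\,\bigl(s+\ell\delta\sqrt{\Lambda_*}\bigr)=Cs\sqrt{M\ell}+C\ell^{-3/2}.
$$
The other indices fall into at most $2\ell$ classes $I_\Lambda=\{k\in I:\Lambda/2<V_k\leq\Lambda\}$, where $\Lambda\in\Delta$ and $\Lambda\geq8\Lambda_*$. For each class, \eqref{RICH} and (S) give
$$
\delta^2\Lambda|I_\Lambda|\leq C\bigl(|B|\Gamma\|a\|^2+\ell^2\delta^2\bigr).
$$
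We also have $|I_\Lambda|\leq CM\ell$. By \eqref{TOP}, the class contributes at most
$$
Cs\sqrt{M\ell}+C\ell\sqrt{|B|\Gamma}\,\|a\|+C\ell^2\delta.
$$
Adding all the contributions in \eqref{SMALL}, we obtain
$$
\sum_{k\in B}c_k\leq D_B\|a\|+C\ell^{-3/2}+C\ell^3\delta.
$$
Since $\delta\leq\ell^{-5}$, the last two terms add up to at most $1/(4\ell)$. This proves Lemma \ref{LEMBLOCK}.\hfill$\square$

\section*{Appendix B}
\begin{center}{\small PROOF OF THEOREM \ref{THMPOINT}}\end{center}
\setcounter{section}{2}\setcounter{equation}{0}

From now on, $n$ is large and the positive constants $c,C$ depend only on $p,\beta,c_0$. A quantity is called negligible if it is $\cO(n^{-A})$ for every $A$, uniformly over the model and $M$. We write $|E|$ for the Lebesgue measure of $E\subset\dR^p$. Set
$$
h_0=n^{-\frac1{2\beta+1}},\hspace{1cm}h_1=(nM)^{-\frac1{2\beta+p}},\hspace{1cm}h_2=(nM^{p-1})^{-\frac1{p(2\beta+1)}},
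$$
so that $r(n,M)=h_0^\beta+\min(h_1,h_2)^\beta$.

\subsection*{The hypotheses for the lower bound}
Let $\psi$ be a smooth function supported in $[-1,1]$, orthogonal to the polynomials of degree less than $p$, with $|\psi|\leq1$ and $\psi(0)>0$. One may take a multiple of the $p$th derivative of a smooth function supported in $[-1,1]$ and equal to $t^p$ near zero.

For a small $h\geq1/n$, let $\theta_1,\ldots,\theta_N$ be a maximal $h$-separated subset of a spherical cap of angular radius $\pi/4$. Then $ch^{1-p}\leq N\leq Ch^{1-p}$. Put $\delta=ch^\beta$, with $c$ so small that $t\mapsto\delta\psi(t/h)$ belongs to $\cH_\beta$.

Let $X$ have density $g$ and let $Y\in\{-1,1\}$. Under $P_0$ we take $\dE[Y|X]=0$, and under $P_j$ we take $\dE[Y|X]=\delta\psi(\theta_j'X/h)$. All these laws satisfy $(\text{H}_1)$, because the noise is bounded by $2$. In the notation of Section 2,
$$
u_j(x,y)=\delta\,y\,\psi(\theta_j'x/h),\hspace{1cm}E_j=\{x:|\theta_j'x|\leq h\}.
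$$
We take $\ell=p\log n$.

\subsection*{Verification of (B)}
By $(\text{H}_2)$, we may replace $g$ by the Gaussian density proportional to $\exp(-c_0\|x\|^2)$, at the cost of a constant. For $i\neq j$, let $d_{ij}=\|\theta_i-\theta_j\|$. Given $\theta_i'X$, the variable $\theta_j'X$ is then Gaussian with standard deviation at least $cd_{ij}$. The $p$th derivative of its density is bounded by $Cd_{ij}^{-p-1}$. Taylor's formula and the vanishing moments of $\psi$ give
$$
\bigl|\dE[\psi(\theta_j'X/h)\,|\,\theta_i'X]\bigr|\leq C(h/d_{ij})^{p+1}.
$$
The Gram matrix of the functions $\psi(\theta_j'x/h)$ thus has diagonal entries at most $Ch$, and other entries bounded in absolute value by $Ch(h/d_{ij})^{p+1}$. For each $i$ and $r\geq0$, at most $C2^{r(p-1)}$ indices $j$ satisfy $d_{ij}\leq2^rh$. The absolute row sums are therefore at most $Ch$, and (B) holds with
\begin{equation}
\label{RHO}
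\rho^2=C\delta^2h.
\end{equation}

\subsection*{Verification of (S)}
We use Busemann's intersection inequality \cite{BU}, in the functional form given by Dann, Paouris and Pivovarov \cite{DPP}. For every integrable Borel function $\varphi:\dR^p\to[0,1]$,
\begin{equation}
\label{BUSEMANN}
\int_{\|\vartheta\|=1}\Bigl(\int_{\vartheta^\perp}\varphi\Bigr)^pd\vartheta\leq C\Bigl(\int_{\dR^p}\varphi\Bigr)^{p-1}.
\end{equation}
Let $E$ be a Borel subset of $\{\|x\|\leq\ell\}$, and let $\varphi(x)$ be the average of $\rI_E$ over the ball with center $x$ and radius $4h$. Then $\int\varphi=|E|$. If $\|\vartheta-\theta_j\|\leq h/\ell$, every point of $E\cap E_j$ lies within $2h$ of $\vartheta^\perp$, so that
$$
\int_{\vartheta^\perp}\varphi\geq\frac ch\,|E\cap E_j|.
$$
These $N$ caps are disjoint, and each has measure at least $c(h/\ell)^{p-1}$. Hence \eqref{BUSEMANN} yields
\begin{equation}
\label{SLABS}
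\sum_{j=1}^N|E\cap E_j|^p\leq C\ell^{p-1}h\,|E|^{p-1}.
\end{equation}

Now let $\nu$ be a probability vector. Only $\Lambda<1$ matters in (S). Take for $E$ the set where $\|x\|\leq\ell$ and $\sum_j\nu_j\rI_{E_j}(x)>\Lambda$. By H\"older's inequality,
$$
(\Lambda|E|)^p\leq\Bigl(\sum_j\nu_j|E\cap E_j|\Bigr)^p
\leq\Bigl(\sum_j\nu_j^{p/(p-1)}\Bigr)^{p-1}\sum_j|E\cap E_j|^p.
$$
By Jensen's inequality, the first factor on the right is at most $\|\nu\|^2$. With \eqref{SLABS}, we obtain $|E|\leq C\ell^{p-1}h\Lambda^{-p}\|\nu\|^2$. Moreover, $g$ is bounded and $P_0(\|X\|>\ell)\leq h/N\leq h\|\nu\|^2$. Therefore
$$
\delta^2\Lambda\,P_0\Bigl(\sum_j\nu_j\rI_{E_j}>\Lambda\Bigr)\leq C\ell^{p-1}\delta^2h\,\Lambda^{1-p}\|\nu\|^2,
$$
and (S) holds with
\begin{equation}
\label{GAMMA}
\Gamma=C\ell^{7(p-1)}\delta^2h\,(M\delta^2)^{p-1}.
\end{equation}

\subsection*{The lower bound}
The $\chi^2$ divergence of $P_1$ from $P_0$ is at most $Ch^{2\beta+1}$. For $h=h_0$, the two-point method \cite{TS} gives $\cR(n,M)\geq ch_0^\beta$, whatever the memory. We may therefore assume that $\min(h_1,h_2)\geq h_0$, which forces $M\leq n$.

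Take $h=\ell^{-A}\min(h_1,h_2)$ for a large constant $A$. All the assumptions of Lemma \ref{LEMKEY} hold. By \eqref{RHO} and \eqref{GAMMA}, the right-hand side of \eqref{KEY}, divided by $N$, is at most
$$
\frac1N+C\ell^{7p}\Bigl(nMh^{2\beta+p}+nM^{p-1}h^{p(2\beta+1)}\Bigr),
$$
which tends to zero. Suppose that some procedure has risk at most $\delta\psi(0)/10$, and let every $A_j$ be the set $\{\Psi>\delta\psi(0)/2\}$. Markov's inequality gives $\dP_0(S_n\in A_j)\leq1/5$ and $\dP_j(S_n\in A_j)\geq4/5$. The left-hand side of \eqref{KEY} is then at least $2N/5$, a contradiction. Hence $r(n,M)\preceq\cR(n,M)$.

\subsection*{The risk of the estimator}
We return to $\ell=\log n$, and we use \eqref{EST} with
$$
h=\max\{h_0,\min(h_1,h_2)\},\hspace{0.7cm}
b_*=(nh^{2\beta+1})^{-\frac1{p-1}},\hspace{0.7cm}b=\max\{h,\ell^{-4}b_*\}.
$$
Since $h_0\leq h\leq n^{-1/(2\beta+p)}$, we have $b_*\leq1$ and $b\ell^2\leq c_0$. The quantity $v=1/(nhb^{p-1})$ satisfies $1/n\leq v\preceq h^{2\beta}$, and in particular $v\leq1$.

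By construction, there are at most $C(b/h)^{p-1}$ cells, each of volume at most $Cnv$. Call a cell active if it lies within distance $1/b$ of the line $\dR\theta$. Each shell contains at most $C$ active cells, so there are at most $C\ell$ in all.

Put $t_G=\int K_GF$. The function $wF$ is the product of a function of $\theta'x$ and of a Gaussian function on $\theta^\perp$. Its Fourier transform therefore satisfies
\begin{equation}
\label{TUBE}
\bigl|\wh{wF}(\omega)\bigr|\leq C\exp\bigl(-b^2\ell^2\,\mathrm{dist}(\omega,\dR\theta)^2/2\bigr).
\end{equation}
Consequently, the sum of the $|t_G|$ over the inactive cells is negligible.

Next, $\sum_GK_G=wK_h$, where $K_h(x)=h^{-p}K(x/h)$ and $K$ is the Schwartz function with Fourier transform $\chi$. Let $P$ be the Taylor polynomial of degree $m$ of $F$ at the origin. Since $|F(x)-P(x)|\leq\|x\|^\beta$, we have $|\int wK_h(F-P)|\leq Ch^\beta$. By Fourier inversion,
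$$
\Bigl|\int wK_hP-f(0)\Bigr|\leq\int_{\|\omega\|>1/h}\bigl|\wh{wP}(\omega)\bigr|\,d\omega,
$$
which is negligible because $b\ell/h\geq\ell$. Hence
\begin{equation}
\label{BIAS}
\Bigl|\sum_Gt_G-f(0)\Bigr|\leq Ch^\beta.
\end{equation}

We have $\|K_G\|_\infty\leq|G|$, and $\int K_G^2\leq|G|$ by Plancherel's formula. Thus $T_G$ is an average of $n$ independent variables bounded by $C\ell nv$, with second moments at most $C\ell^2nv$. By $(\text{H}_1)$ and the decay of $w$, the two truncations in $T_G$ make its mean differ from $t_G$ by a negligible amount. Bernstein's inequality shows that $\max_G|T_G-t_G|\leq\eta/2$ outside an event of negligible probability. If each $T_G$ is only computed up to an error $1/n$, this maximum is still at most $\eta$.

In that case, all inactive cells are discarded in \eqref{EST}, and each active cell contributes an error of at most $3\eta$. With \eqref{BIAS}, we find that
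$$
|\wh f_n-f(0)|\leq C(h^\beta+\ell\eta)\preceq h^\beta.
$$
After projection on $[-1,1]$, the risk is therefore $\preceq r(n,M)$.

\subsection*{The memory of the estimator}
Suppose first that $b=h$ or $h\geq h_1$. We keep one register per cell, and we round each increment of $T_G$ to a multiple of $n^{-2}$. This takes at most $C\ell(b/h)^{p-1}$ bits. If $b=h$, this is at most $M$ for $C_0$ large enough. If $b>h$ and $h\geq h_1$, it is at most $M$ because $b=\ell^{-4}b_*$ and $(b_*/h)^{p-1}=1/(nh^{2\beta+p})\leq M$.

In the remaining case, $b=\ell^{-4}b_*$ and $h_2\leq h<h_1$. The inequality $h\geq h_2$ means that $nb_*^p\leq M$. The inequality $h_2<h_1$ means that $M^{p(p-2)-2\beta}>n^{2\beta(p-1)}$, so that $M\geq n^c$. We store the pairs $(X_k,Y_k/g(X_k))$ for which $\|X_k\|\leq b\ell^2$ and $|Y_k|\leq\ell$, up to a maximum of $M/\ell^2$ pairs. Their expected number is at most $CM\ell^{-2p}$, so that overflow has negligible probability by Chernoff's inequality. The kernels $K_G$ have Lipschitz constants at most $n^C$. Hence $C\ell$ bits per pair suffice to compute every $T_G$ up to an error $1/n$, and at most $M$ bits are used. This proves Theorem \ref{THMPOINT}.\hfill$\square$

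\section*{Appendix C}
\begin{center}{\small PROOF OF THEOREM \ref{THMGAUSS}}\end{center}
\setcounter{section}{3}\setcounter{equation}{0}

\subsection*{The lower bounds}
Both risks are at least $ch_0^\beta$, even when $\theta$ is known and the memory is unlimited \cite{ST80}, \cite{ST82}. The class $\cH_\beta$ contains more than $2^M$ functions at mutual distance at least $cM^{-\beta}$ in $L^2([0,1])$; see \cite{TS}. Since $\wh F$ takes at most $2^M$ values, $\cR_{\mathrm{int}}(n,M)\geq cM^{-\beta}$.

Put $h_3=\min\{h_1,M^{-1/(2\beta)}\}$. This equals $h_1$ exactly when $M\leq n^{2\beta/p}$. It remains to show that both risks are at least $h_3^\beta$, up to logarithms. We may assume that $h_3\geq h_0$, so that $M\leq n$.

Let $\ell=p\log n$, $h=\ell^{-A}h_3$ and $\alpha=ch^\beta$, with $A$ large and $c$ small. Let $\omega_1,\ldots,\omega_N$ be the points of $\dZ^p\cap[1,1/h]^p$. For a fixed phase $\phi$, the functions
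$$
F_j(x)=\alpha\cos(\omega_j'x+\phi)
$$
are single-index functions with links in $\cH_\beta$. We replace each response by its projection on $[-\ell,\ell]$, which changes the sample with negligible probability.

Let $\gamma(y,z)$ be the density of the projection of a $\cN(z,1)$ variable, with respect to Lebesgue measure plus unit masses at $\pm\ell$. For $|z|\leq\alpha$, we have $|\partial_z\log\gamma(y,z)|\leq2\ell$. Let $\gamma_0(y)$ be the average of $\gamma(y,\alpha\cos t)$ over $t\in[0,2\pi]$. Under the reference law $P_0$, we let $X$ be standard Gaussian and $Y$ be independent of $X$, with density $\gamma_0$. This law does not depend on $\phi$. For the law $P_j$ associated with $F_j$,
$$
u_j(x,y)=u(y,\omega_j'x+\phi),\hspace{1cm}u(y,t)=\frac{\gamma(y,\alpha\cos t)}{\gamma_0(y)}-1.
$$
For each $y$, the function $u(y,\cdot)$ is periodic with mean zero, and $|u|+|\partial_tu|\leq C\ell\alpha$. By the Cauchy-Schwarz inequality and Parseval's formula, its Fourier coefficients have absolute sum at most $C\ell\alpha$.

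For each integer $k\neq0$, the Gram matrix in $L^2(g)$ of the functions $\exp(\mathrm{i}k\omega_j'x)$ has entries $\exp(-k^2\|\omega_i-\omega_j\|^2/2)$. Its row sums are bounded uniformly in $k$. Expanding $u(y,\cdot)$ in Fourier series and using the triangle inequality, we obtain (B) with $\rho=C\ell\alpha$. We take $\delta=C\ell\alpha$, and for $E_j$ the whole space. For $A$ large, $M\delta^2\ell^6\leq1$, so that (S) holds with $\Gamma=0$. Moreover, $\ell^7nM\rho^2=o(N)$. Lemma \ref{LEMKEY} now gives, for all sets $A_j$,
\begin{equation}
\label{AVERAGE}
\frac1N\sum_{j=1}^N\dP_j(S_n\in A_j)\leq\frac2N\sum_{j=1}^N\dP_0(S_n\in A_j)+o(1).
\end{equation}

For the pointwise risk, the three sets $\{|\Psi-\alpha\cos\phi|<\alpha/2\}$ with $\phi\in\{0,\pi/2,\pi\}$ are disjoint. One of them has $\dP_0$-probability at most $1/3$. For this phase, \eqref{AVERAGE} shows that under some $\dP_j$ the error is at least $\alpha/2$ with probability at least $1/3-o(1)$.

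For the integrated risk, take $\phi=0$. For $i\neq j$,
$$
\int(F_i-F_j)^2g\geq\alpha^2\bigl(1-e^{-\|\omega_i-\omega_j\|^2/2}-e^{-\|\omega_i+\omega_j\|^2/2}\bigr)\geq\frac{\alpha^2}4.
$$
The sets $A_j=\{\|\Psi-F_j\|_{L^2(g)}<\alpha/4\}$ are therefore disjoint, and the right-hand side of \eqref{AVERAGE} tends to zero. Both risks are thus at least $c\alpha$, as required.

\subsection*{The upper bounds}
The pointwise bound follows from Theorem \ref{THMPOINT}. For the integrated risk, put $\ell=\log n$ and $h=\ell^A\max\{h_0,h_1,1/M\}$. In the counts of frequencies, bits and observations below, the powers of $\ell$ hidden in $\preceq$ do not depend on $A$, which is chosen last. If $h\geq1$, the zero estimator is good enough. We therefore assume that $h<1$, so that $M>\ell^A$.

\medskip
\noindent\emph{Fourier coefficients.}
Let $\Pi=[-\ell,\ell]^p$. The functions $e_\omega(x)=|\Pi|^{-1/2}\exp(\mathrm{i}\omega'x)$, with $\omega\in(\pi/\ell)\dZ^p$, form an orthonormal basis of $L^2(\Pi)$. Let $t_\omega$ be the coefficients of $F\sqrt g$ in this basis. Let $\Omega$ be the set of frequencies with $\|\omega\|\leq2/h$, so that $\#\Omega\preceq h^{-p}$. At most $s_0\preceq1/h$ points of $\Omega$ lie within $2\ell$ of any given line through the origin.

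The periodization of $F\sqrt g$ has bounded H\"older norm of order $\beta$, and differs negligibly from $F\sqrt g$ on $\Pi$. Its convolution with $K_h$ has frequencies in $\Omega$ and is uniformly within $Ch^\beta$ of it. Hence
\begin{equation}
\label{TAIL}
\sum_{\omega\notin\Omega}|t_\omega|^2\preceq h^{2\beta}.
\end{equation}
Call $\omega\in\Omega$ active if it lies within $\ell$ of $\dR\theta$. As in \eqref{TUBE}, the coefficients of the inactive frequencies are negligible.

The variable $Y\,\overline{e_\omega(X)}\,\rI_\Pi(X)/\sqrt{g(X)}$ has mean $t_\omega$ and second moment at most $2$. Its modulus is at most $\exp(p\ell^2)$ outside an event of negligible probability, so that $C\ell^2$ bits hold a running sum to precision $n^{-2}$. Take medians of $\lceil\ell^2\rceil$ block means, for the real and imaginary parts. For $1/n\leq\eta\leq1$, this estimates $t_\omega$ within $\eta$ from $\preceq\eta^{-2}$ observations, with $\preceq1$ bits and negligible failure probability. We can treat at least $M/\ell^C$ frequencies in parallel on the same observations.

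\medskip
\noindent\emph{First stage.}
For each power of two $s$ with $1\leq s\leq s_0$, put $\eta_s=h^\beta/\sqrt s$. Draw $\lceil\ell^2\#\Omega/s\rceil$ independent uniform frequencies in $\Omega$, in successive groups that fit in memory, and estimate their coefficients within $\eta_s/4$. A frequency is detected if its estimate exceeds $\eta_s/2$ in modulus. We only retain a detected frequency $\omega^*$ of largest norm over the whole stage, with $\omega^*=0$ if there is none. The number of observations used is
$$
\preceq\sum_s\Bigl(1+\frac{h^{-p}}{sM}\Bigr)sh^{-2\beta}\preceq h^{-2\beta-1}+\frac{h^{-2\beta-p}}M,
$$
which is at most $n/2$ for $A$ large.

Outside an event of negligible probability, two properties hold. First, $\omega^*$ is active. Second, for every $s$, fewer than $s$ frequencies of $\Omega$ satisfy both $\|\omega\|>\|\omega^*\|$ and $|t_\omega|\geq\eta_s$. Indeed, if at least $s$ frequencies satisfy $|t_\omega|\geq\eta_s$, one of the $s$ with largest norms is drawn with probability at least $1-\exp(-\ell^2)$, and it is then detected.

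Among the frequencies of $\Omega$ with $\|\omega\|>\|\omega^*\|$, the $s$th largest coefficient is therefore less than $\eta_s$ in modulus, and at most $s_0$ frequencies are active. Hence
\begin{equation}
\label{HIGH}
\sum_{\omega\in\Omega,\ \|\omega\|>\|\omega^*\|}|t_\omega|^2\preceq\sum_ss\,\eta_s^2\preceq h^{2\beta}.
\end{equation}

\medskip
\noindent\emph{Second stage.}
If $\omega^*\neq0$, the sine of the angle between $\omega^*$ and $\theta$ is at most $\ell/\|\omega^*\|$. Every active frequency with $\|\omega\|\leq\|\omega^*\|$ thus belongs to the set $\Omega^*$ of points of $\Omega$ within $2\ell$ of $\dR\omega^*$. This is also true if $\omega^*=0$.

On the second half of the sample, we compute estimates $\wh t_\omega$ of the at most $s_0$ coefficients with $\omega\in\Omega^*$, each with error $\preceq n^{-1/2}$. This takes $\preceq1/h$ bits, hence at most $M$ bits for $A$ large. On $\Pi$, let $\wh F$ be the projection on $[-1,1]$ of
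$$
g^{-1/2}\,\mathrm{Re}\sum_{\omega\in\Omega^*}\wh t_\omega e_\omega,
$$
and let $\wh F=0$ outside $\Pi$. By \eqref{TAIL}, \eqref{HIGH} and Parseval's formula,
$$
\dE\Bigl[\int(\wh F-F)^2g\Bigr]\preceq h^{2\beta}+\frac1{nh}\preceq h^{2\beta}.
$$
This proves Theorem \ref{THMGAUSS}.\hfill$\square$

\end{document}
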